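# Reward-Relevance Filtering without a Coordinate System

Claude

*Autonomous unpublished manuscript*

## Abstract

We study offline decision making in a $d$-dimensional linear system whose rewards depend on an autonomous $k$-dimensional component. The rest of the dynamics is irrelevant but may be dense. Zhou (2024) introduced this structure for a component consisting of $k$ coordinates; we let it be an unknown subspace. With $n$ logged trajectories of length $\ell$ and horizon $T$, the minimax regret of planning from a given state is
$$\min\{1,\ n^{-1/2}(1+d/n)^{(J-1)/2}\},\qquad J=\lceil \min(2k,T)/\ell\rceil,$$
up to factors independent of $n$ and $d$. Good plans can therefore be found long before the subspace can be located. The irrelevant dynamics have a price. With single transitions and a long horizon, planning takes $\Theta(d^{1-1/(2k)})$ samples when they are allowed and $\Theta(d^{1-1/(2k-1)})$ when they are absent. Estimating the optimal value takes $\Theta(d^{1-1/(2k+1)})$ samples in both cases.

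## 1 Introduction

Logged states often contain much more than a decision requires. In the model of Zhou (2024), $k$ of the $d$ state coordinates determine the reward and are unaffected by the others, although they may drive the others. Her example is a boat and its ripples. The transition model is large while the decision problem is small, which she calls decision-theoretic, as opposed to estimation, sparsity. Under design and signal-strength conditions, her bounds are logarithmic in $d$.

Her method selects variables, so the boat and the ripples must occupy different coordinates. The structural assumption itself only describes an invariant subspace. We ask two questions. What is this structure worth when the orientation of the subspace is unknown? And do the ripples, which cannot affect any reward, then make decisions harder to learn? Locating even one dense direction takes order $d$ samples, so one might expect the structure to be useless below that sample size.

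We answer both questions for the linear-Gaussian system that Zhou uses as her example and in her experiments. The relevant dimension $k$ sets the *exponent* of $d$ in the sample complexity. For single transitions, horizon $T\ge 2k$ and small fixed accuracy, the sample complexities are as follows.

| Task | No irrelevant dynamics | Arbitrary irrelevant dynamics |
|---|---|---|
| Find a near-optimal plan | $\Theta(d^{1-1/(2k-1)})$ | $\Theta(d^{1-1/(2k)})$ |
| Estimate the optimal value | $\Theta(d^{1-1/(2k+1)})$ | $\Theta(d^{1-1/(2k+1)})$ |

For the right-hand column we determine the exponent for every horizon and every log length. In particular, long-horizon planning is free of $d$ exactly when the logs have at least $2k$ steps. No signal-strength or observability condition is needed.

## 2 Preliminaries

Let $\mathcal A$ be a set of $A\ge2$ actions. A *system* on $\mathbb R^d$ consists of matrices with operator norms $\|M_a\|\le1$ and vectors with $\|\beta_a\|\le1$. It evolves as
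$$s_{t+1}=M_{a_t}s_t+\epsilon_{t+1},\qquad r_t=\beta_{a_t}^\top s_t+\eta_t,$$
with independent standard Gaussian noises. The learner knows neither $M_a$ nor $\beta_a$. It receives $n$ independent trajectories $(s_1,a_1,r_1,\dots,s_\ell,a_\ell,r_\ell,s_{\ell+1})$, with $s_1\sim N(0,I_d)$ and uniformly random actions. The log length $\ell$ may differ from the decision horizon $T$.

For a word $w=w_1\cdots w_t$ of actions, write $|w|=t$ and
$$M_w=M_{w_t}\cdots M_{w_1},\qquad v_w=M_{w_1}^\top\cdots M_{w_{t-1}}^\top\beta_{w_t}.$$
Thus $v_{uw}=M_u^\top v_w$.

**Two tasks.** In *planning*, the learner is given a unit vector $x$ and must choose $T$ actions to execute from $s_1=x$. Let $f(w)=\langle v_w,x\rangle$. A plan $w\in\mathcal A^T$ has expected return $G(w)=\sum_{t\le T}f(w_1\cdots w_t)$ and regret $\max_{w'}G(w')-G(w)$. In *value estimation*, the target is $V^*$, the largest expected $T$-step return of a feedback policy started from $N(0,I_d)$.

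Our rates are expressed through
$$\psi_J=n^{-1/2}(1+d/n)^{(J-1)/2},$$
which falls to a small constant at $n\asymp d^{1-1/J}$. Positive constants $c,C,d_0$ depend only on $(k,\ell,A)$ unless stated otherwise.

## 3 Related work

**Structure in offline reinforcement learning.** Hao et al. (2021) and Tran et al. (2026) study sparse linear MDPs. Efroni et al. (2022) and Zhou (2024) allow dense irrelevant dynamics. All four use a known coordinate system. Dietterich et al. (2018) search for an exogenous subspace. Zhang et al. (2024) show that identifying a low-dimensional linear system from noisy $d$-dimensional observations takes $\widetilde\Theta(d)$ samples at fixed accuracy.

**Estimation with fewer samples than dimensions.** Kong and Valiant (2017, 2018) estimate polynomials of a covariance matrix from chains of distinct samples, which gives upper bounds of the form $d^{1-1/j}$. Our moment estimator is a sample-split version of theirs. Kong, Valiant and Brunskill (2020) show that the optimal value of a linear contextual bandit with known Gaussian contexts takes $\Theta(\sqrt d)$ samples. This is the case $T=1$ of our Theorem 3.

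**Extrapolation from short words.** It is classical that two $k$-state weighted automata that agree on words of length up to about $2k$ agree everywhere (Paz, 1971). Sekhari et al. (2021) use a noise-tolerant Cayley–Hamilton argument for powers of one low-rank transition matrix. We need a version for products of different matrices.

**Our work.** To our knowledge, the exponents above and the separation between the two columns are new. The main technical step is a lower bound showing that each link in a chain of hidden directions transmits only an $O(n/d)$ fraction of the available information. The viewpoint comes from information percolation (Abbe and Boix-Adserà, 2020; Polyanskiy and Wu, 2020). Combining a transport inequality with a Lipschitz bound on relative entropy follows Bobkov, Gentil and Ledoux (2001). We apply that combination to posterior distributions and finish with the usual second-moment method.

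## 4 Structure

**Assumption 1 (Reward-relevant subspace).** There is a subspace $\rho$ of dimension at most $k$ such that $\beta_a\in\rho$ and $M_a^\top\rho\subseteq\rho$ for all $a$.

Let $\mathsf{Dec}_k$ be the class of systems satisfying Assumption 1. Let $\mathsf{Est}_k$ be the subclass in which also $M_a=PM_aP$, where $P$ is the orthogonal projection onto $\rho$.

**Interpreting Assumption 1.** In a basis adapted to $\rho\oplus\rho^\perp$,
$$M_a=\begin{bmatrix}\bar M_a&0\\ *&*\end{bmatrix},\qquad \beta_a=\begin{bmatrix}\bar\beta_a\\0\end{bmatrix}.$$
This is Zhou's block form, now in an unknown basis. The starred blocks are the ripples, and they vanish in $\mathsf{Est}_k$.

### 4.1 Implications for decisions

The projection $Ps_t$ follows the *reduced system* $(\bar M_a,\bar\beta_a)$, which we pad with zeros to dimension $k$. Started at $Px$, it has the same $f$ as the full system. It also has the same inner products $\langle v_w,v_{w'}\rangle$ and, by backward induction as in Zhou (2024, Proposition 1), the same $V^*$.

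**Proposition 1 (Short words control long words).** Let $\|M_a\|\le 1$ on $\mathbb R^m$, with arbitrary $\beta_a$. There is $C=C(m,A)$ such that for all $z$ and $T$,
$$\max_{|w|\le T}|\langle v_w,z\rangle|\le CT^{2m}\max_{|w|\le m}|\langle v_w,z\rangle|.$$
By convex duality, each $v_w$ with $|w|\le T$ is therefore a combination of $\{v_{w'}:|w'|\le m\}$ with coefficients of $\ell_1$ norm at most $CT^{2m}$.

The constant does not depend on the conditioning of the system. As a consequence, each task is controlled by a short list of scalars.

**Proposition 2 (Sufficient moments).**

(a) Suppose two $k$-dimensional systems with start states have *response moments* $f(w)$, $|w|\le\min(2k,T)$, within $\Delta$ of each other. Then their plan returns are within $CT^{4k+1}\Delta$.

(b) Suppose two $k$-dimensional systems have *Gram moments* $\langle v_w,v_{w'}\rangle$, for $|w|\le\min(k+1,T)$ and $|w'|\le\min(k,T)$, within $\Delta$. Then their optimal values are within $CT^{2k+3}\sqrt\Delta$.

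(c) Let $\mathcal G=\{M_a,\ M_a^\top,\ M_aM_a^\top:a\in\mathcal A\}$. In $\mathsf{Est}_k$, the function $f$ is determined by the *loop moments*
$$x^\top g_1\cdots g_jx,\qquad x^\top g_1\cdots g_{j-1}\beta_a\qquad(g_i\in\mathcal G)$$
of orders $j\le 2k-1$.

## 5 Method

We estimate the appropriate moments and solve a small system that matches them.

**Algorithm 1 (Chained moment estimates with $J$ folds).**

1. Split the data into $J$ folds of size $\lfloor n/J\rfloor$.
2. On each fold, for every word $u$ of length $j\le\ell$, compute the fold averages
$$\widehat M_u=\widehat{\mathbb E}\big[A^j\mathbf 1\{a_{1:j}=u\}\,s_{j+1}s_1^\top\big],\qquad \widehat v_u=\widehat{\mathbb E}\big[A^j\mathbf 1\{a_{1:j}=u\}\,r_js_1\big].$$
Estimate $M_aM_a^\top$ by $\widehat{\mathbb E}[A\mathbf 1\{a_1=a\}s_2s_2^\top]-I$.
3. Cut each word $w$ into $j=\lceil|w|/\ell\rceil$ pieces of length at most $\ell$, so that $v_w=M_{u^1}^\top\cdots M_{u^{j-1}}^\top v_{u^j}$.
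4. In each moment, replace the unknown factors by estimates from distinct folds.

**Algorithm 2 (Reward-filtered moment matching).**

1. Use Algorithm 1 to estimate the response moments for planning, or the Gram moments for value estimation.
2. Choose a system on $\mathbb R^k$, with a start state of norm at most one, that minimizes the largest discrepancy from these estimates.
3. Return its best plan or its optimal value.

For planning in $\mathsf{Est}_k$, we instead match the loop moments, using $\mathsf{Est}_k$ systems on $\mathbb R^{k+1}$ with a unit start state.

**Why not estimate the subspace first?** In our hard instances, $n$ trajectories carry $O(n)$ nats about directions with $\Theta(d)$ degrees of freedom. Those directions cannot be recovered when $n=o(d)$. Algorithm 2 never embeds its fitted system in $\mathbb R^d$, and the plan it returns can be executed without such an embedding.

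## 6 Analysis

The infima below range over all procedures, and we assume $d\ge d_0$.

**Theorem 1 (Minimax regret of planning).** Let $J=\lceil\min(2k,T)/\ell\rceil$. For every $n\ge1$,
$$c\min\{1,\psi_J\}\ \le\ \inf_{\widehat w}\sup_{\mathsf{Dec}_k}\mathbb E\Big[\max_wG(w)-G(\widehat w)\Big]\ \le\ CT^{4k+1}\min\{1,\psi_J\}.$$

For fixed $(k,\ell,A,T)$ and small $\varepsilon$, regret $\varepsilon$ therefore takes $\Theta(\varepsilon^{-2}+d^{1-1/J}\varepsilon^{-2/J})$ trajectories. The exponent grows with the horizon until $T=2k$ and is constant afterwards.

**Theorem 2 (The price of irrelevant dynamics).** Let $\ell=1$ and $T\ge2k$, and fix a sufficiently small $\varepsilon>0$. As $d\to\infty$, the number of transitions needed for expected regret $\varepsilon$ is
$$\Theta\big(d^{1-1/(2k-1)}\big)\ \text{ over }\mathsf{Est}_k,\qquad \Theta\big(d^{1-1/(2k)}\big)\ \text{ over }\mathsf{Dec}_k.$$
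The implied constants depend on $(k,A,T,\varepsilon)$.

For $k=1$ this is the difference between $O(1)$ and $\sqrt d$. Without ripples, $x^\top s$ is a readout of the relevant state plus white noise. Ripples can corrupt that readout. The learner must then go through the reward, which adds one link to the chain.

**Theorem 3 (Optimal value).** Let $J=\lceil\min(k,T)/\ell\rceil+\lceil\min(k+1,T)/\ell\rceil$. Over either $\mathsf{Dec}_k$ or $\mathsf{Est}_k$,
$$c\min\{1,\psi_J\}\ \le\ \inf_{\widehat V}\sup\mathbb E|\widehat V-V^*|\ \le\ CT^{2k+3}\psi_J^{1/2}.$$
In particular, small fixed accuracy takes $\Theta(d^{1-1/J})$ trajectories.

## References

- Abbe, E. and Boix-Adserà, E. (2020). An information-percolation bound for spin synchronization on general graphs. *Ann. Appl. Probab.*
- Bakry, D. and Émery, M. (1985). Diffusions hypercontractives. *Séminaire de Probabilités XIX.*
- Bobkov, S., Gentil, I. and Ledoux, M. (2001). Hypercontractivity of Hamilton–Jacobi equations. *J. Math. Pures Appl.*
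- Davidson, K. and Szarek, S. (2001). Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces.*
- Dietterich, T., Trimponias, G. and Chen, Z. (2018). Discovering and removing exogenous state variables and rewards for reinforcement learning. *ICML.*
- Efroni, Y., Kakade, S., Krishnamurthy, A. and Zhang, C. (2022). Sparsity in partially controllable linear systems. *ICML.*
- Hao, B., Duan, Y., Lattimore, T., Szepesvári, C. and Wang, M. (2021). Sparse feature selection makes batch reinforcement learning more sample efficient. *ICML.*
- Kong, W. and Valiant, G. (2017). Spectrum estimation from samples. *Ann. Statist.*
- Kong, W. and Valiant, G. (2018). Estimating learnability in the sublinear data regime. *NeurIPS.*
- Kong, W., Valiant, G. and Brunskill, E. (2020). Sublinear optimal policy value estimation in contextual bandits. *AISTATS.*
- Otto, F. and Villani, C. (2000). Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. *J. Funct. Anal.*
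- Paz, A. (1971). *Introduction to Probabilistic Automata.*
- Polyanskiy, Y. and Wu, Y. (2020). Application of the information-percolation method to reconstruction problems on graphs. *Math. Stat. Learn.*
- Powers, R. and Størmer, E. (1970). Free states of the canonical anticommutation relations. *Comm. Math. Phys.*
- Sekhari, A., Dann, C., Mohri, M., Mansour, Y. and Sridharan, K. (2021). Agnostic reinforcement learning with low-rank MDPs and rich observations. *NeurIPS.*
- Tran, N. P., Nika, A., Radanovic, G., Tran-Thanh, L. and Mandal, D. (2026). Sparse offline reinforcement learning with corruption robustness. arXiv:2512.24768.
- Zhang, Y., Talebi, S. and Li, N. (2024). Learning low-dimensional latent dynamics from high-dimensional observations: non-asymptotics and lower bounds. *ICML.*
- Zhou, A. (2024). Reward-relevance-filtered linear offline reinforcement learning. *AISTATS.* arXiv:2401.12934.

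## A Further discussion

The results assume known isotropic covariances. They concern open-loop plans and the value of the best feedback policy. Learning that policy takes order $d$ samples already in a contextual bandit.

We have not optimized the dependence on $k$ or $T$, and the accuracy dependence is sharp only in Theorem 1. The upper bound for $\mathsf{Est}_k$ in Theorem 2 uses compactness, so its constant is not explicit. The fitting step in Algorithm 2 is nonconvex, but its size does not depend on $n$ or $d$. We report no experiments.

## B Proofs

Standard facts, labelled (F1)–(F4), are collected in Section B.4.

### B.1 Proofs of characterization

**Proof of Proposition 1.**

*Step 1: words of length $m+1$.* For $u\in\mathcal A^{m+1}$, let $u^{(j)}$ be its suffix of length $j$. Fix a nontrivial relation $\sum_{j=1}^{m+1}c_j^uv_{u^{(j)}}=0$.

We choose $\gamma$ so that, for every $u$, any two nonzero numbers among the $|c^u_j|\gamma^{-j}$ differ by a factor greater than $m+1$. Each pair excludes an interval of values of $\log\gamma$ of length at most $2\log(m+1)$. Hence a suitable $\gamma$ exists in $[\gamma_0,1/2]$, where $\gamma_0=\gamma_0(m,A)>0$. For each $u$, one of these numbers then exceeds the sum of the others.

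Put $g(w)=\langle v_w,z\rangle$. This function is bounded, so $\mu=\max_w\gamma^{|w|}|g(w)|$ is attained. Suppose $\mu>0$ is attained at a word $w$ with $|w|>m$. Let $u$ be its last $m+1$ letters, let $i$ be the dominant index for $u$, and write $w=w'u^{(i)}$. Applying $M_{w'}^\top$ to the relation gives $\sum_jc^u_jg(w'u^{(j)})=0$. Therefore
$$|c_i^u|\gamma^{-i}\le\sum_{j\ne i}|c^u_j|\gamma^{-j},$$
a contradiction. We conclude that
$$\max_{|w|\le m+1}|g(w)|\le\gamma_0^{-m-1}\max_{|w|\le m}|g(w)|.$$

*Step 2: polynomial growth.* For $\tau>0$, define
$$|z|_*^2=\sum_{|w|\le m}\langle v_w,z\rangle^2+\tau\|z\|^2.$$
Step 1 gives $|M_az|_*\le C_1|z|_*$ with $C_1=C_1(m,A)\ge1$. Rotate coordinates so that $|z|_*=\|Dz\|$, where $D=\operatorname{diag}(\sigma_1\ge\dots\ge\sigma_m>0)$. Then
$$|(M_a)_{ij}|\le\min\{1,\ C_1\sigma_j/\sigma_i\}.$$

Let $\Lambda=C_1mT$. Split the coordinates into blocks by cutting wherever $\sigma_i/\sigma_{i+1}>\Lambda^2$. Let $E$ be a positive diagonal matrix whose ratio $E_{ii}/E_{i+1,i+1}$ equals $\sigma_i/(\Lambda\sigma_{i+1})$ at cuts and $1$ elsewhere. Consecutive diagonal ratios of $DE^{-1}$ equal $\Lambda$ at cuts and lie in $[1,\Lambda^2]$ elsewhere. So $DE^{-1}$ has condition number at most $\Lambda^{2m}$.

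The diagonal blocks of $EM_aE^{-1}$ are those of $M_a$. Entries above these blocks are at most $C_1/\Lambda$ in absolute value, and entries below them are at most $1/\Lambda$. Thus $\|EM_aE^{-1}\|\le1+1/T$, and for $|u|<T$,
$$|\langle v_{ua},z\rangle|\le|M_uz|_*\le3\Lambda^{2m}|z|_*.$$
Let $\tau\to0$. ∎

**Proof of Proposition 2(a).** If $T\le2k$ the claim is immediate. Otherwise, mark the second system with tildes. Apply Proposition 1 with $m=2k$ to the matrices $M_a\oplus\widetilde M_a$, the reward vectors $(\beta_a,-\widetilde\beta_a)$ and $z=(x,\widetilde x)$. Then sum over the $T$ prefixes of a plan. ∎

**Proof of Proposition 2(b).** Suppose first that $T>k$. Let $B$ and $\widetilde B$ have columns $v_w$ and $\widetilde v_w$, for $|w|\le k$. For $|w|=|w'|=k+1$, Proposition 1 gives $v_w=B\alpha$ and $\widetilde v_{w'}=\widetilde B\widetilde\alpha$ with $\|\alpha\|_1,\|\widetilde\alpha\|_1\le C$. Writing $\approx$ for equality up to $C\Delta$,
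$$\langle v_w,v_{w'}\rangle=\alpha^\top B^\top v_{w'}\approx\alpha^\top\widetilde B^\top\widetilde B\widetilde\alpha\approx\alpha^\top B^\top B\widetilde\alpha=v_w^\top B\widetilde\alpha\approx\langle\widetilde v_w,\widetilde v_{w'}\rangle.$$

So for any $T$, the full Gram matrices on words of length at most $\min(k+1,T)$ differ by at most $C\Delta$. By (F1), we can rotate the second system so that $\|v_w-\widetilde v_w\|\le C\sqrt\Delta$ on these words. Rotation preserves its optimal value.

If $T>k$, use the identity
$$v_{aw}-\widetilde v_{aw}=(M_a-\widetilde M_a)^\top v_w+\widetilde M_a^\top(v_w-\widetilde v_w).$$
It gives $\|(M_a-\widetilde M_a)^\top v_w\|\le C\sqrt\Delta$ for $|w|\le k$. Proposition 1 extends this to all $|w|\le T$, with bound $CT^{2k}\sqrt\Delta$. Induction in the same identity now gives
$$\|v_w-\widetilde v_w\|\le\Delta':=CT^{2k+1}\sqrt\Delta\qquad(|w|\le T).$$
For $T\le k$ this bound is already established.

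With $\epsilon_1=s_1$, we have $\beta_{a_t}^\top s_t=\sum_{j\le t}\langle v_{a_j\cdots a_t},\epsilon_j\rangle$. In both systems, the optimal value is a supremum over rules choosing $a_t$ from $\epsilon_1,\dots,\epsilon_t$. The two expected returns of any such rule differ by at most $T^2\sqrt k\,\Delta'$. ∎

**Proof of Proposition 2(c).** Let $\mathcal K_j=\operatorname{span}\{g_1\cdots g_ix:0\le i\le j\}$. These spaces increase inside $\rho+\mathbb Rx$ and stabilize as soon as two consecutive ones agree. Let $\Pi$ project onto $\mathcal K_{k-1}$.

Since $\mathcal G$ is closed under transposition, the loop moments determine the Gram matrix of the spanning vectors of $\mathcal K_{k-1}$. We may therefore identify this space across systems with equal moments. The moments also determine $\Pi\beta_a$, the compressions $H_a=\Pi M_a\Pi$, and
$$\Gamma_a=\Pi M_aM_a^\top\Pi-H_aH_a^\top.$$

Suppose for now that $\mathcal K_k\ne\mathcal K_{k-1}$. Then $\dim\mathcal K_j=j+1$ for $j\le k$, and $\mathcal K_k=\rho+\mathbb Rx$. Let $z$ be the multiple of $(I-P)x$ with $\langle z,x\rangle=1$. Every $g\in\mathcal G$ annihilates $z$, and $z\perp\beta_a$. All spanning vectors other than $x$ lie in $\rho$ and are orthogonal to $z$, so $z'=\Pi z$ is determined.

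Moreover $z\notin\mathcal K_{k-1}$. Otherwise, take the least $j$ with $z\in\mathcal K_j$. Then $\mathcal K_j=\mathcal K_{j-1}+\mathbb Rz$, with $\mathcal K_{-1}=0$, which forces $\mathcal K_{j+1}=\mathcal K_j$. We can thus write $z=z'+\zeta e$, where $\zeta>0$ and $e\perp\mathcal K_{k-1}$ is a unit vector. On $\mathcal K_{k-1}\oplus\mathbb Re$,
$$M_a=\begin{bmatrix}H_a&b_a\\ c_a^\top&\mu_a\end{bmatrix},\qquad \Gamma_a=b_ab_a^\top.$$
The equations $M_az=M_a^\top z=0$ read
$$\zeta b_a=-H_az',\qquad \zeta c_a=-H_a^\top z',\qquad \zeta\mu_a=-b_a^\top z'=-c_a^\top z'.\tag{1}$$

The moments tell us which of the following two cases holds.

*Some $\Gamma_a$ is nonzero.* Then $\mathcal K_k\ne\mathcal K_{k-1}$, and $\zeta=\|H_az'\|/\sqrt{\operatorname{tr}\Gamma_a}$ is determined. Equation (1) and $\beta_a\perp z$ determine the whole system on $\mathcal K_k$, and hence $f$.

*Every $\Gamma_a$ is zero.* Either $\mathcal K_k=\mathcal K_{k-1}$, or $b_a=0$ and $\mu_a=0$ for all $a$ by (1). In both situations $M_a=M_a\Pi$ on the invariant space $\mathcal K_k$. Therefore
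$$f(uaa')=\beta_{a'}^\top M_aH_ux,$$
where $H_u$ is defined like $M_u$. Since $H_ux\in\mathcal K_{k-1}$, this is determined by moments of order at most $k+1$, which suffices for $k\ge2$. For $k=1$, the second situation has $z'=x$, and (1) gives $c_a=0$. Thus $M_ax=H_ax$ in either situation, and $f(ua)=(\Pi\beta_a)^\top H_ux$. Finally, each $f(a)$ is itself a loop moment. ∎

### B.2 Intermediate results

**Lemma 1 (Error of a chain).** Let $\widehat B_1,\dots,\widehat B_j$ be independent random matrices with side lengths at most $d$, whose product is a scalar. Suppose their means $B_i$ have norm at most one, and $\operatorname{Var}(y^\top\widehat B_iz)\le\kappa$ for all unit $y,z$. Then
$$\mathbb E\Big(\prod_i\widehat B_i-\prod_iB_i\Big)^2\le j\kappa(1+\kappa d)^{j-1}.$$

*Proof.* Expand the product in the errors $E_i=\widehat B_i-B_i$. Terms using different sets of errors are uncorrelated. Consider a term with $r\ge1$ errors. Its leftmost error has a deterministic row vector on its left and contributes a factor $\kappa$ to the second moment. Each other error contributes $\kappa d$, because $\mathbb E\|E_iz\|^2\le\kappa d\|z\|^2$. The total is at most $((1+\kappa d)^j-1)/d\le j\kappa(1+\kappa d)^{j-1}$. ∎

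**Graph systems.** All our lower bounds use one construction. Take vertices $0,1,\dots,m$, where $0$ represents the reward. Some vertices, including $0$, are *visible*, and the others are *hidden*.

Each action has a set of directed edges. Under that action, vertex $0$ has no outgoing edge, every other vertex has at most one, and every vertex has at most two incoming edges. Ordinary edges have weight $\omega=\pm\lambda$. *Marked* edges have weight $\omega=\pm\theta\delta\lambda$, where $\delta\in(0,1]$ and $\theta\in\{-1,1\}$ is the unknown hypothesis.

Give each vertex $i\ge1$ its own block of state coordinates, of size $1$ if it is visible and $p=\lfloor d/m\rfloor$ if it is hidden. Set $y_i=1$ at visible vertices. At hidden vertices, draw independent uniform unit vectors $y_i$ in their blocks. Summing over the edges of action $a$, define
$$M_a=\sum_{i\to j,\ j\ge1}\omega\,y_jy_i^\top,\qquad \beta_a=\sum_{i\to0}\omega\,y_i.$$
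Both have norm at most $\sqrt2\lambda$.

Let $D(i)$ be the distance from $i$ to the visible set in the undirected union of all edges, which we assume is connected. The *level* of $i$ is $L(i)=\lceil D(i)/\ell\rceil$.

**Theorem 4 (Distant signs cannot be detected).** Suppose $L(i)+L(j)+1\ge J$ whenever a directed walk from $i$ to $j$ with at most $\ell$ edges uses a marked edge. There are $\lambda,c,d_0>0$, depending only on $(m,\ell,J)$, with the following property. If $d\ge d_0$ and $\delta=c\min\{1,\psi_J\}$, then the laws of the data under $\theta=\pm1$, averaged over $y$, are within total variation $1/2$.

*Proof.* Constants in this proof depend on $(m,\ell,J)$. Put
$$K=(\ell+1)(m+1),\qquad N=nK^2,\qquad \tau_0=\frac1{144(1+\sqrt{m+1})},\qquad \lambda=\frac{\tau_0}{2K}.$$
Condition on the logged actions, which are independent of $(y,\theta)$ and of the noise.

*Step 1: reduction to pairwise observations.* A *probe* on $(i,j)$ of strength $\tau$ is a centered Gaussian pair $(g,g')$ with identity marginal covariances and cross-covariance $\tau y_iy_j^\top$. We simulate the data from probes that are independent given $y$.

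In one trajectory, let node $(t,i)$ be block $i$ of $s_t$, and let node $(t+1,0)$ be $r_t$. Let $\xi_{t,i}$ be the component of that node along $y_i$. Given $y$, everything orthogonal to these components is white noise.

Each $\xi$ is a weighted sum of at most two parents plus fresh noise, and has at most one child. So two of them are independent unless one descends from the other. In particular, the parents of a node are independent. It follows that all variances lie in $[1,1+4\lambda^2]$ and do not depend on $\theta$. The covariance of a node with a descendant is the node's variance times the product of the weights along the connecting walk.

The trajectory therefore has covariance
$$I+\sum_{\alpha,\alpha'}c_{\alpha\alpha'}y_\alpha y_{\alpha'}^\top,\qquad |c_{\alpha\alpha'}|\le2\lambda,$$
where $y_\alpha$ is $y_i$ placed in the block of node $\alpha=(t,i)$.

For each unordered pair with $c_{\alpha\alpha'}\ne0$, take a probe of strength $Kc_{\alpha\alpha'}$. Add $g/\sqrt K$ to node $\alpha$ and $g'/\sqrt K$ to node $\alpha'$. If $\alpha=\alpha'$, add $(g+g')/\sqrt{2K}$ instead. Each node receives at most $K$ contributions, so independent white noise completes the covariance exactly. The simulation uses neither $y$ nor $\theta$.

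It suffices to treat the resulting list of at most $N$ probes. All strengths are at most $\tau_0$ in absolute value, and the ends of each probe differ in level by at most one. Call a probe *marked* if its walk uses a marked edge. Marked probes satisfy $|\tau|\le\delta\tau_0$ and $L(i)+L(j)\ge J-1$. Let $Y$ collect the unmarked probes. The joint law of $(y,Y)$ does not depend on $\theta$.

In Steps 2 and 3 we assume $N\le p$.

*Step 2: posteriors satisfy a transport inequality.* Let $\mathcal E$ be the event that, at every vertex, the sum of $gg^\top$ over the ends of unmarked probes there has norm at most $18p$. Applying (F2) separately to first ends and second ends gives $\mathbb P(\mathcal E^c)\le Ce^{-p/2}$.

Write $\zeta=\langle y_i,g\rangle$ and $\zeta'=\langle y_j,g'\rangle$. Up to terms free of $y$, a probe has log-likelihood
$$\frac{2\tau\zeta\zeta'-\tau^2(\zeta^2+\zeta'^2)}{2(1-\tau^2)},$$
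whose absolute value is at most $\tau_0(\zeta^2+\zeta'^2)$. On $\mathcal E$, any subset of $Y$ thus has log-likelihood $y^\top Qy$ with $\|Q\|\le18\tau_0p$.

Along a unit-speed geodesic in the product of the hidden spheres, $\|\ddot y\|\le1$ and $\|y\|=\sqrt{m+1}$. The second derivative of $y^\top Qy$ is therefore at most $2(1+\sqrt{m+1})\|Q\|\le p/4$. The Ricci curvature is $p-2\ge3p/4$ for $p\ge8$. So on $\mathcal E$, the posterior $\mu$ given any subset of $Y$ satisfies (F3) with $\kappa=p/2$. In particular, for every $\nu$,
$$W_2^2(\nu,\mu)\le(4/p)\,\mathrm{KL}(\nu\|\mu).\tag{2}$$
We use Euclidean distance in $W_2$, which is at most geodesic distance. Inequality (2) passes to marginals of $\mu$, by extending $\nu$ with the conditional law under $\mu$.

*Step 3: information decays by $N/p$ per level.* Let $y^{(b)}$ collect the vectors at level $b$, and let $Y_b$ collect the unmarked probes whose lower end is at level $b$. Then $Y_b$ depends only on $y^{(b)}$ and $y^{(b+1)}$. For $b\ge1$, define
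$$I_b=I(Y_0;y^{(b)}\mid Y_{1:b-1}),\qquad F_b=(y^{(>b)},Y_{\ge b}).$$

By (F4), the laws of one probe under $y$ and $y'$ have relative entropy at most $4\|y-y'\|^2$. Hence $I_1\le CN$. Given $y^{(b)}$, the variable $F_b$ is independent of $Y_{0:b-1}$. Its conditional laws at two values of $y^{(b)}$ have relative entropy at most $4N$ times their squared distance.

Let $\nu$ and $\mu$ be the laws of $y^{(b)}$ given $Y_{0:b-1}$ and given $Y_{1:b-1}$, respectively. Couple them optimally and use joint convexity of relative entropy. Applying (2) on $\mathcal E$ and boundedness of $W_2$ off $\mathcal E$ gives
$$I(Y_0;F_b\mid Y_{1:b-1})\le4N\,\mathbb EW_2^2(\nu,\mu)\le\frac{16N}pI_b+CNe^{-p/2}.$$
By the chain rule, the left side dominates both $I_{b+1}$ and $I(Y_0;y^{(b+1)}\mid Y_{\ge1})$. Conditional independence also gives $I(Y_0;y^{(1)}\mid Y_{\ge1})\le I_1$. There are at most $m$ hidden levels and $e^{-p/2}\le C(N/p)^m$, so induction yields
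$$I(Y_0;y^{(b)}\mid Y_{\ge1})\le CN(N/p)^{b-1}.$$

The probes in $Y_{\ge1}$ involve only hidden vertices. The posterior given them is invariant under negating all hidden vectors, so these have posterior mean zero. The distance between two means is at most $W_2$. Applying (2) to the laws of $y^{(b)}$ given $Y$ and given $Y_{\ge1}$ therefore shows that
$$q_i:=\|\mathbb E[y_i\mid Y]\|^2\quad\text{satisfies}\quad\mathbb Eq_i\le C(N/p)^{L(i)}.\tag{3}$$
This also holds at visible vertices, where $q_i=1$.

*Step 4: the marked probes look like noise.* Put $S=\delta^2N\min\{1,N/p\}^{J-1}$. Our choice of $\delta$ gives $S\le Cc^2$.

Given $Y$, compare the marked probes under either value of $\theta$ with independent standard Gaussians. Let $y,y'$ be independent draws from the posterior given $Y$, and let $R_i=\langle y_i,y_i'\rangle$. By Mehler's formula, the likelihood ratio of a probe is $\sum_{r\ge0}\tau^rh_r(\zeta)h_r(\zeta')$, where the $h_r$ are orthonormal Hermite polynomials. Consequently,
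$$1+\chi^2=\mathbb E_{y,y'}\prod_{\text{marked}}(1-\tau^2R_iR_j)^{-1}\le\mathbb E_{y,y'}\exp\Big(\delta^2\sum_{\text{marked}}|R_iR_j|\Big).$$
If $N>p$, the right side is at most $e^S$.

Suppose $N\le p$. By (3) and Markov's inequality, with probability at least $0.9$ the event $\mathcal E$ holds and $q_i\le C(N/p)^{L(i)}$ for all $i$. Fix such a $Y$. Each $R_i$ has mean $q_i$ and is $\sqrt2$-Lipschitz in $(y,y')$. Applying (F3) to the product of the two posteriors, $Z=\sqrt p\max_i|R_i-q_i|$ satisfies
$$\mathbb P(Z>t)\le2(m+1)e^{-t^2/8}.$$

The levels at the ends of a marked probe sum to at least $J-1$ and differ by at most one. Hence
$$q_iq_j\le C(N/p)^{J-1},\qquad q_i+q_j\le C(N/p)^{(J-2)/2}.$$
Using $|R_iR_j|\le(q_i+Z/\sqrt p)(q_j+Z/\sqrt p)$, we obtain
$$\delta^2\sum_{\text{marked}}|R_iR_j|\le CS+C\sqrt S\,Z+\delta^2Z^2.$$

In both cases, $\chi^2\le0.04$ once $c$ is small enough, so the conditional total variation is at most $0.1$. Including the exceptional values of $Y$, each hypothesis is within total variation $0.2$ of the same reference law. ∎

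### B.3 Proofs of main results

In the lower bounds we specify two actions. Any further actions duplicate one of them.

**Proof of Theorem 1.**

*Upper bound.* Regret never exceeds $2T$, so we may assume $n\ge J$. The factors estimated in Algorithm 1 are unbiased. Given the actions, each reward and each unit linear form of a state is centered Gaussian with variance at most $\ell+1$. Gaussian fourth moments then give the hypothesis of Lemma 1 with $\kappa\le C/n$.

There are at most $C$ response moments, each with at most $J$ unknown factors. Their largest error $\widehat\Delta$ therefore satisfies $\mathbb E\widehat\Delta\le C\psi_J$. The reduced system is feasible in Algorithm 2, so the fitted moments are within $2\widehat\Delta$ of the truth. Proposition 2(a) bounds the regret by $CT^{4k+1}\widehat\Delta$.

*Lower bound.* Let $m=\min(2k,T)$, $b=\lceil m/2\rceil$ and $\bar i=m+1-i$. Identify $m+1$ with the reward vertex $0$. Make $0$ and $1$ the visible vertices, and rotate coordinates so that $x=y_1$. The edges are as follows.

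- Action *in* has edges $i\to i+1$ and $\bar i\to\bar i-1$ for $1\le i<b$.
- Action *out* has edges $i\to i-1$ and $\bar i\to\bar i+1$ for $1\le i\le m/2$.
- If $m$ is even, *in* also has marked edges $b\to b+1$ and $b+1\to b$.
- If $m$ is odd, *out* also has a marked edge $b\to b+1$.

Ordinary edges have weight $\lambda$ and marked edges have weight $\theta\delta\lambda$, with an extra minus sign on edges into $0$.

For $i\ne\bar i$, the edges leaving $i$ and $\bar i$ have equal weights and mirror-image targets. Hence
$$\rho=\Big\{\sum_i\alpha_iy_i:\alpha_i=\alpha_{\bar i}\Big\}$$
satisfies Assumption 1, and its dimension is $b\le k$.

We have $D(b)=b-1$ and $D(b+1)=m-b$. A walk from $i$ to $j$ with at most $\ell$ edges that uses a marked edge therefore has $D(i)+D(j)\ge m-\ell$. So Theorem 4 applies with $J=\lceil m/\ell\rceil$.

A plan traces a single walk from vertex $1$. Its return $G_\theta(w)$ does not depend on $y$ and is either $0$ or of the form $-\lambda^t(\theta\delta)^j$. Thus $G_+(w)+G_-(w)\le0$ for every plan. Always playing *in* gives $\max G_+\ge0$. The walk $1\to2\to\dots\to m\to0$ gives $\max G_-\ge\delta\lambda^m$.

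The two regrets of any plan therefore sum to at least $\delta\lambda^m$. By Theorem 4, every procedure has average regret at least $\delta\lambda^m/4$. ∎

**Proof of Theorem 2.** The claim for $\mathsf{Dec}_k$ follows from Theorem 1.

*Upper bound for $\mathsf{Est}_k$.* Restricting a system to a $(k+1)$-dimensional space containing $\rho$ and $x$ preserves $f$ and all loop moments. The set of $\mathsf{Est}_k$ systems on $\mathbb R^{k+1}$ with unit start states is compact, and moments and returns are continuous on it.

By Proposition 2(c), there is consequently a $\Delta=\Delta(k,A,T,\varepsilon)>0$ such that loop moments within $\Delta$ imply plan returns within $\varepsilon/4$. Lemma 1 applies as before and gives $\mathbb E\widehat\Delta\le C\psi_{2k-1}$. The expected regret is at most
$$\varepsilon/2+2T\,\mathbb P(2\widehat\Delta>\Delta).$$
This is at most $\varepsilon$ when $n$ is a sufficiently large multiple of $d^{1-1/(2k-1)}$.

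*Lower bound for $\mathsf{Est}_k$.* Use vertices $0,\dots,k$, with $0$ and $1$ visible and $x=y_1$. Action *in* has edges $i\to i+1$ for $1\le i<k$ and a marked loop at $k$. Action *out* has edges $i\to i-1$ for $1\le i\le k$. The weights are as in the previous proof.

This system lies in $\mathsf{Est}_k$. Since $L(k)=k-1$, Theorem 4 applies with $J=2k-1$. The walk that goes to $k$, loops once and returns to $0$ has $2k\le T$ edges. The previous argument then gives regret at least $\delta\lambda^{2k}/4$, with $\delta=c\min\{1,\psi_{2k-1}\}$. ∎

**Proof of Theorem 3.**

*Upper bound.* Since $|V^*|\le T^2\sqrt k$, we may assume $n\ge J$. Each Gram moment has at most $J$ unknown factors, so Lemma 1 gives $\mathbb E\widehat\Delta\le C\psi_J$. Apply Proposition 2(b) and Jensen's inequality.

*Lower bound.* Let $m=\min(k,T)$ and $m'=\min(k+1,T)$, and make only vertex $0$ visible. Both actions have edges $i\to i-1$ of weight $\lambda$ for $1\le i<m$. Action $0$ also has $m\to m-1$ with weight $\lambda$. Action $1$ has one marked edge of weight $\theta\delta\lambda$. This edge is $m\to m-1$ if $T\le k$, and a loop at $m$ if $T>k$.

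The system lies in $\mathsf{Est}_k\subseteq\mathsf{Dec}_k$. A walk with at most $\ell$ edges that uses the marked edge starts at $m$ and ends at some $j\ge m'-\ell$. Since $D(i)=i$, Theorem 4 applies with $J=\lceil m/\ell\rceil+\lceil m'/\ell\rceil$.

Let $X_t=\langle y_m,s_t\rangle$. Actions do not affect the edges leaving vertices below $m$. So the expected return is $\lambda^{m-1}$ times the expected total sent from $m$ to $m-1$ during the first $T'=T-m+1$ steps.

If $T\le k$, then $T'=1$ and
$$V^*_\theta=\lambda^m\,\mathbb E\max(X_1,\theta\delta X_1)=\lambda^m(1-\theta\delta)/\sqrt{2\pi}.$$

If $T>k$, then $V^*_\theta/\lambda^m$ is the value of a scalar problem with $T'\ge2$ steps. Action $0$ collects $X_t$ and resets the state to a fresh $\epsilon\sim N(0,1)$. Action $1$ collects nothing and moves to $\theta\delta\lambda X_t+\epsilon$.

For $\theta=1$, the value functions satisfy $W_{T'+1}=0$ and
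$$W_t(X)=\max\{X+\mathbb EW_{t+1}(\epsilon),\ \mathbb EW_{t+1}(\delta\lambda X+\epsilon)\}.$$
By induction they are nondecreasing and $1$-Lipschitz. Hence $W_t(X)\le X^++\mathbb EW_{t+1}(\epsilon)$, and the value is at most $T'/\sqrt{2\pi}$.

For $\theta=-1$, collect exactly when $X_t>0$. Then $X_{t+1}=\delta\lambda X_t^-+\epsilon$, where $X^-=\max(-X,0)$. Every step earns at least $1/\sqrt{2\pi}$ in expectation, and the second earns at least $(1+\delta\lambda/2)/\sqrt{2\pi}$.

In both horizon regimes, the optimal values do not depend on $y$ and satisfy $V^*_--V^*_+\ge c\delta$. By Theorem 4, every estimator has average error at least a quarter of this gap. ∎

### B.4 Technical results

**(F1) Alignment.** For real matrices $X,\widetilde X$ of the same size, with Gram matrices $\Gamma=X^\top X$ and $\widetilde\Gamma=\widetilde X^\top\widetilde X$,
$$\min_{O\text{ orthogonal}}\|X-O\widetilde X\|_F^2\le\|\Gamma^{1/2}-\widetilde\Gamma^{1/2}\|_F^2\le\|\Gamma-\widetilde\Gamma\|_{\rm nuc}.$$
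The first inequality holds because the minimum equals $\operatorname{tr}\Gamma+\operatorname{tr}\widetilde\Gamma-2\|\Gamma^{1/2}\widetilde\Gamma^{1/2}\|_{\rm nuc}$. The second is due to Powers and Størmer (1970).

**(F2) Gaussian matrices** (Davidson and Szarek, 2001). An $N\times p$ standard Gaussian matrix has norm greater than $\sqrt N+\sqrt p+t$ with probability at most $e^{-t^2/2}$.

**(F3) Curvature, transport and concentration** (Bakry and Émery, 1985; Otto and Villani, 2000). Let $\mu\propto e^F\,d\mathrm{vol}$ on a compact connected Riemannian manifold, with $F$ smooth and $\mathrm{Ric}-\nabla^2F\succeq\kappa>0$. Then $W_2^2(\nu,\mu)\le(2/\kappa)\mathrm{KL}(\nu\|\mu)$ for all $\nu$. Every $1$-Lipschitz $\varphi$ satisfies $\mu(|\varphi-\mathbb E_\mu\varphi|>t)\le2e^{-\kappa t^2/2}$.

**(F4) Gaussian relative entropy.** If $\Sigma,\Sigma'\succeq I/2$, then
$$\mathrm{KL}\big(N(0,\Sigma)\,\|\,N(0,\Sigma')\big)\le\tfrac12\operatorname{tr}\big[(\Sigma'^{-1}-\Sigma^{-1})(\Sigma-\Sigma')\big]\le2\|\Sigma-\Sigma'\|_F^2.$$
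The middle expression is the sum of the relative entropies in the two directions.
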